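# Enlargements at one point and optimality of the extended sum in separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended sum of two maximal monotone operators, due to Revalski and Théra, is computed at each point from the enlargements of the operators at that point. We show that in a separable Banach space this information cannot be put to better use: a rule of the same kind whose values are monotone and contain the extended sum coincides with it, for every pair whose extended sum is nonempty. For such spaces we also describe all families of sets which occur as the enlargements of a maximal monotone operator at one point, and prove that each of them is produced by a subdifferential. Finally, in every Banach space of dimension at least two, no rule of this kind yields a maximal monotone extension of the usual sum for all pairs with intersecting domains.

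**Key words:** monotone operators, enlargements, extended sum, variational sum, subdifferentials

**2020 AMS Subject Classification:** 47H05, 49J52, 52A41

## 1 Introduction

Addition does not preserve maximal monotonicity, and several constructions have been proposed to recover the points which the usual sum misses. The variational sum of Attouch, Baillon and Théra [ABT] (see also [RT2, BGM]) uses Yosida approximations. The extended sum of Revalski and Théra [RT1] uses the enlargements $A^\varepsilon$ of [MaT, BuISv] and makes sense in every Banach space. It agrees with the usual sum when that sum is maximal. Moreover, the extended sum of $\partial f$ and $\partial g$ is $\partial(f+g)$ as soon as the proper lower semicontinuous convex functions $f$ and $g$ are finite at a common point.

García, Lassonde and Revalski [GLR] proved later that the extended sum of two maximal monotone operators is always monotone, and García [Ga] proved that in reflexive spaces it is contained in the variational sum. An example with unbounded skew operators in a Hilbert space shows that it can be strictly smaller, and so need not be maximal (see [GLR, Ga, GL]).

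This example concerns one particular formula. The value of the extended sum at $x$ is obtained from the two families $\{A^\varepsilon x\}_{\varepsilon\ge0}$ and $\{B^\varepsilon x\}_{\varepsilon\ge0}$, and these could be combined in many other ways. One could couple different values of $\varepsilon$, use large values of $\varepsilon$, or select distinguished points of the sets. We ask whether any such *one-point rule* gives a larger monotone operator.

In separable Banach spaces the answer is negative for all pairs with nonempty extended sum, in particular for all pairs with intersecting domains. Given $(x,x^*)$ outside the extended sum of such a pair $A,B$, we construct maximal monotone operators $A',B'$ which have exactly the same enlargements at $x$, and whose extended sum contains a point violating monotonicity with $(x,x^*)$ (Theorem 4.1). No continuity, invariance or order property of the rule is needed. In separable reflexive spaces this identifies a nonempty extended sum as precisely the part of the variational sum which the enlargements at one point guarantee.

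The construction requires an answer to an inverse problem: which families of sets have the form $\{A^\varepsilon x\}_{\varepsilon\ge0}$? We solve it in separable Banach spaces (Theorem 3.6). It turns out that there, at any single point, every maximal monotone operator has the same enlargements as some subdifferential.

Section 2 encodes the enlargements at a point by a convex function. Section 3 constructs operators for which this function is prescribed. Section 4 contains the optimality theorem and its consequences. It ends with an example, valid in every Banach space of dimension at least two, showing that no one-point rule always produces a maximal monotone extension of the usual sum.

## 2 Preliminary facts

Throughout, $X$ is a real Banach space with dual $X^*$, and operators are set-valued. We write $\Gamma(X)$ for the set of proper lower semicontinuous convex functions on $X$, and $\iota_C$ for the indicator function of a set $C$. The dimension of a set is that of its affine hull. For $f\in\Gamma(X)$ the operator $\partial f$ is maximal monotone [Ro]. A pair $(x,x^*)$ is *monotonically related* to an operator $A$ if $\langle y-x,y^*-x^*\rangle\ge0$ for all $(y,y^*)\in\mathrm{Gr}(A)$.

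For maximal monotone operators $A,B:X\to X^*$ and $\varepsilon\ge0$, the *enlargement* and the *extended sum* are given by
$$A^\varepsilon x:=\{w\in X^*:\langle y-x,y^*-w\rangle\ge-\varepsilon\ \text{ for all }(y,y^*)\in\mathrm{Gr}(A)\},$$
$$(A\underset{ext}{+}B)(x):=\bigcap_{\varepsilon>0}\overline{A^\varepsilon x+B^\varepsilon x}^{\,w^*}.$$
One has $A^0=A$, $\ A+B\subset A\underset{ext}{+}B$ and $\partial_\varepsilon f\subset(\partial f)^\varepsilon$, where $\partial_\varepsilon f$ is the $\varepsilon$-subdifferential.

**Theorem 2.1** ([HUPh]; [RT1], Theorem 4.4) *Let $f,g\in\Gamma(X)$ and $x\in\mathrm{dom}f\cap\mathrm{dom}\,g$. Then*
$$\partial(f+g)(x)=\bigcap_{\varepsilon>0}\overline{\partial_\varepsilon f(x)+\partial_\varepsilon g(x)}^{\,w^*}=(\partial f\underset{ext}{+}\partial g)(x).$$

We also use the following classical facts. In the first three the space is finite-dimensional.

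- **(F1)** A monotone operator with nonempty graph has a maximal monotone extension whose domain lies in the closed convex hull of the original domain ([DF]; [Br], Chapter II).
- **(F2)** A cyclically monotone operator is contained in the subdifferential of a proper lower semicontinuous convex function ([RoW], Theorem 12.25).
- **(F3)** The domain of a maximal monotone operator contains the interior of its closed convex hull ([RoW], Theorem 12.41).
- **(F4)** If $f\in\Gamma(X)$, $q\in\mathrm{dom}f$, $d\in X$ and $\eta>0$, then $\sup\{\langle d,v\rangle:v\in\partial_\eta f(q)\}\ge f'(q;d)$ ([Z], Theorem 2.4.11).

We call *profile* of a maximal monotone operator $A$ at $x$ the function
$$p_{A,x}(k):=\sup\{\langle k,w\rangle-\varepsilon:\ \varepsilon\ge0,\ w\in A^\varepsilon x\},\qquad k\in X.$$
It is identically $-\infty$ when all the sets $A^\varepsilon x$ are empty. Only the name is new. Up to a translation, this is a partial conjugate of the Fitzpatrick function [Fi, BuSv2], that is, a section of a saddle function of the type studied in [Kr, BHP].

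**Proposition 2.2** *Let $A$ be maximal monotone and $a=p_{A,x}$.*

(i) *$A^\varepsilon x=\{w:a\ge\langle\cdot,w\rangle-\varepsilon\}$ for every $\varepsilon\ge0$.*

(ii) *The function $a$ is proper if and only if some $\psi\in\Gamma(X)$ satisfies*
$$\langle k,v\rangle\ge\psi(k)\quad\text{whenever }v\in A(x+k). \tag{2.1}$$
*In this case $a$ is the greatest such $\psi$, and $\mathrm{Dom}(A)-x\subset\mathrm{dom}\,a\subset\overline{\mathrm{co}}\,(\mathrm{Dom}(A)-x)$.*

(iii) *If $a$ is proper, it satisfies the following condition:*

**(R)** *$a(0)\le0$, with equality if $\mathrm{dom}\,a$ is finite-dimensional and has $0$ in its relative interior.*

**Proof:** For $\varepsilon\ge0$, the function $\langle\cdot,w\rangle-\varepsilon$ satisfies (2.1) exactly when $w\in A^\varepsilon x$. For $\varepsilon<0$ it never does, since maximality would give $w\in Ax$ and (2.1) would fail at $k=0$. Thus $a$ is the supremum of all continuous affine functions satisfying (2.1), and $a(0)\le0$. This gives (i) and (ii). For the last inclusion in (ii), note that $a+\iota_C$ satisfies (2.1) when $C=\overline{\mathrm{co}}\,(\mathrm{Dom}(A)-x)$.

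For (iii), take $x=0$ and suppose that $Y=\mathrm{span}\,\mathrm{dom}\,a$ is finite-dimensional and that $0$ is interior to $\mathrm{dom}\,a$ in $Y$. Then $\mathrm{Dom}(A)\subset Y$. By the Hahn–Banach theorem, restricting the values of $A$ to $Y$ gives a maximal monotone operator on $Y$. By (ii) and (F3), $A0\ne\emptyset$. Hence $a(0)=0$. ■

We write $A\sim_xA'$ if $A^\varepsilon x=(A')^\varepsilon x$ for all $\varepsilon\ge0$. By (i), this is equivalent to $p_{A,x}=p_{A',x}$.

**Proposition 2.3** *Let $A,B$ be maximal monotone, $a=p_{A,x}$ and $b=p_{B,x}$. Then $x^*\in(A\underset{ext}{+}B)(x)$ if and only if $a,b$ are proper and $a+b\ge\langle\cdot,x^*\rangle$.*

**Proof:** If $x^*$ is in the extended sum, both profiles are proper. The inequality $a+b\ge\langle\cdot,w\rangle-2\varepsilon$ holds for $w\in A^\varepsilon x+B^\varepsilon x$ and passes to the weak star closure. This proves necessity.

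Conversely, $a+b\ge\langle\cdot,x^*\rangle$ forces $a(0)=b(0)=0$. Then $A^\varepsilon x=\partial_\varepsilon a(0)$, $B^\varepsilon x=\partial_\varepsilon b(0)$ and $x^*\in\partial(a+b)(0)$, so Theorem 2.1 applies. ■

The next estimate is a form of the transportation formula of [BuSv1].

**Lemma 2.4** *Let $A$ be maximal monotone, $v\in A^\eta y$ and $0<\lambda<1$. Then, for every $x\in X$,*
$$p_{A,x}(\lambda(y-x))\le\lambda\langle y-x,v\rangle+\frac{\lambda\eta}{1-\lambda}.$$

**Proof:** Let $w\in A^\varepsilon x$ and $(z,z^*)=(1-\lambda)(x,w)+\lambda(y,v)$. For $(q,q^*)\in\mathrm{Gr}(A)$,
$$\begin{aligned}\langle q-z,q^*-z^*\rangle&=(1-\lambda)\langle q-x,q^*-w\rangle+\lambda\langle q-y,q^*-v\rangle+\lambda(1-\lambda)\langle y-x,w-v\rangle\\&\ge-(1-\lambda)\varepsilon-\lambda\eta+\lambda(1-\lambda)\langle y-x,w-v\rangle.\end{aligned}$$
By maximality, the infimum of the left side over $\mathrm{Gr}(A)$ is at most $0$. Divide by $1-\lambda$ and take the supremum over $(\varepsilon,w)$. ■

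## 3 Operators with prescribed enlargements

In this section we construct operators with a given profile $a$ at the origin. For Section 4 we must also control the profile at a second point $h$.

If $a\in\Gamma(X)$ and $0\in\mathrm{dom}\,a$, we put
$$I_t(k):=\int_t^1a(sk)\,\frac{ds}{s},\qquad 0<t\le1.$$
Since $a$ has a continuous affine minorant, Fatou's lemma gives $I_t\in\Gamma(X)$. Recall that $a$ is continuous on every segment contained in its domain. If $a(0)\le0$, then $s\mapsto a(sk)/s$ is nondecreasing on $(0,\infty)$.

We begin with finite-dimensional domains, where we average subgradients along rays, as in the homotopy formula of the Poincaré lemma. Below, $\partial^\circ a(k)$ is the subgradient of least norm for a fixed Euclidean structure. It is a Borel function on the interior of $\mathrm{dom}\,a$.

**Lemma 3.1** *Let $Y$ be finite-dimensional, $a\in\Gamma(Y)$, $0\in\mathrm{dom}\,a$ and $U:=\mathrm{int}\,\mathrm{dom}\,a\neq\emptyset$. Then*
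$$T_ak:=\int_0^1\partial^\circ a(sk)\,ds,\qquad k\in U,$$
*converges absolutely and defines a cyclically monotone mapping with $\langle k,T_ak\rangle=a(k)-a(0)$. Moreover, for $h\in\mathrm{dom}\,a$, $0<\delta<1$ and $k\in U$,*
$$\langle k-h,T_ak\rangle\ge\Psi_\delta(k):=I_\delta(k)-I_\delta(h)+\frac2\delta\int_0^\delta a(sk)\,ds-a(0)-a(\delta h).\tag{3.1}$$

**Proof:** Fix $k\in U$. For $0<s\le1$ we have $sk\in U$. Put $w_s=\partial^\circ a(sk)$ and $\alpha(s)=a(sk)$. The function $\alpha$ is convex and continuous on $[0,1]$, hence absolutely continuous, and $\alpha'(s)=\langle k,w_s\rangle$ almost everywhere. For such $s$ and all $z\in Y$,
$$\langle z,w_s\rangle\le a(z)-\alpha(s)+s\alpha'(s).\tag{3.2}$$
Let $z$ run over a ball of centre $k$ and radius $r>0$ on which $a\le C$. We get $r\|w_s\|\le C-\alpha(s)+(s-1)\alpha'(s)$, so $w_s$ is integrable. Cyclic monotonicity and the formula for $\langle k,T_ak\rangle$ follow by integration.

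The subgradient inequality gives $\int_\delta^1\langle k-h,w_s\rangle ds\ge I_\delta(k)-I_\delta(h)$. On $(0,\delta)$ we use (3.2) with $z=\delta h$ and integrate by parts:
$$\int_0^\delta\langle h,w_s\rangle ds\le a(\delta h)+\alpha(\delta)-\frac2\delta\int_0^\delta\alpha(s)\,ds.$$
Since $\int_0^\delta\langle k,w_s\rangle ds=\alpha(\delta)-a(0)$, we obtain (3.1). ■

The mapping $T_a$ loses the constant $a(0)$. To restore it we use the planar mapping $N(\xi,t):=(\xi,-\xi^2/t)$, $t>0$. It is monotone, because
$$\langle(\xi,t)-(\xi',t'),N(\xi,t)-N(\xi',t')\rangle=\frac{(\xi t'-\xi't)^2}{tt'}.\tag{3.3}$$

**Proposition 3.2** *Let $a\in\Gamma(X)$ satisfy* (R)*, and let $Y=\mathrm{span}\,\mathrm{dom}\,a$ be finite-dimensional.*

(i) *There is $f\in\Gamma(X)$ with $p_{\partial f,0}=a$.*

(ii) *Let $V$ be a subspace of $Y$, and let $h\ne0$ be an interior point of $V\cap\mathrm{dom}\,a$ relative to $V$. Then there are a maximal monotone operator $M$ and $u\in X^*$ such that $p_{M,0}=a$, $\langle h,u\rangle=a(h)$, the function $p_{M,h}$ is proper, and*
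$$p_{M,h}(k-h)\ge\langle k-h,u\rangle\ \text{ if }k\in V,\qquad p_{M,h}(k-h)=+\infty\ \text{ if }k/2\notin\mathrm{dom}\,a.\tag{3.4}$$

**Proof:** Let $U$ be the interior of $\mathrm{dom}\,a$ in $Y$. For (i) put $m=0$. For (ii) choose $m\in Y^*$ with $\langle h,m\rangle=1$.

If $a(0)=0$, put $T=T_a$. If $a(0)<0$, then $0\notin U$ by (R), so some $\ell\in Y^*$ is strictly positive on $U$. In this case put $T=T_a+|a(0)|R$, where
$$Rk:=(\xi-1)m-\frac{\xi^2}{t}\,\ell,\qquad \xi=\langle k,m\rangle-1,\quad t=\langle k,\ell\rangle.$$
By (3.3), $R$ is monotone, and $\langle k,Rk\rangle=(\xi-1)(\xi+1)-\xi^2=-1$. In case (i), $R$ is the gradient of the convex function $-\log\langle\cdot,\ell\rangle$. In case (ii),
$$\langle k-h,Rk+m\rangle=\xi^2\langle h,\ell\rangle/t\ge0.$$
Thus $T:U\to Y^*$ is monotone, and cyclically monotone in case (i). For $k\in U$ it satisfies
$$\langle k,Tk\rangle=a(k),\quad\text{and in case (ii)}\quad\langle k-h,Tk\rangle\ge\Psi_\delta(k)+a(0)\langle k-h,m\rangle.\tag{3.5}$$

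Let $M_0$ be a maximal monotone extension of $T$ on $Y$ with domain in $\overline U$. In case (ii) it comes from (F1). In case (i) we take $M_0=\partial(g+\iota_{\overline U})$, with $g$ given by (F2). Define $Mk=\{v\in X^*:v|_Y\in M_0k\}$ for $k\in Y$, and $Mk=\emptyset$ otherwise.

The values of $M$ are invariant under addition of $Y^\perp$. Hence a pair monotonically related to $M$ has its first coordinate in $Y$, and then belongs to $\mathrm{Gr}(M)$ by maximality of $M_0$. So $M$ is maximal monotone. In case (i) it is the subdifferential of $g+\iota_{\overline U}$ extended by $+\infty$.

We claim that if $y\in\overline U$, $\psi\in\Gamma(Y)$ and $\langle k-y,Tk\rangle\ge\psi(k)$ on $U$, then $\langle k-y,v\rangle\ge\psi(k)$ for all $(k,v)\in\mathrm{Gr}(M)$. Fix such a pair, a point $z\in U$ and $\beta,\tau\in(0,1)$. The point $k'=(1-\tau)((1-\beta)k+\beta y)+\tau z$ lies in $U$, and monotonicity gives
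$$(1-\tau)(1-\beta)\langle k-k',v\rangle+\tau\langle z-k',Tz\rangle\ge(1-\tau)\beta\langle k'-y,Tk'\rangle\ge(1-\tau)\beta\,\psi(k').$$
Letting $\tau\to0$ yields $(1-\beta)\langle k-y,v\rangle\ge\psi((1-\beta)k+\beta y)$. Letting $\beta\to0$ proves the claim.

Taking $y=0$ and $\psi=a$, we get $p_{M,0}\ge a$. The reverse inequality holds on $U$ by (3.5). It extends to $\mathrm{dom}\,a$ by taking limits along segments from $U$. This proves (i) and the first assertion of (ii).

Formula (3.1) defines $\Psi_\delta$ on all of $Y$, and $\Psi_\delta\in\Gamma(Y)$. By the claim with $y=h$, the function $p_{M,h}$ is proper, equals $+\infty$ outside $Y$, and satisfies
$$p_{M,h}(k-h)\ge\Psi_\delta(k)+a(0)\langle k-h,m\rangle,\qquad k\in Y,\ 0<\delta<1.$$
If $k/2\notin\mathrm{dom}\,a$, then $a(sk)=+\infty$ for $s\ge1/2$, so $\Psi_\delta(k)=+\infty$.

Finally, apply Lemma 3.1 to $a|_V$ at $h$. The functionals $w_s=\partial^\circ(a|_V)(sh)$ have an integral $u_0\in V^*$ over $(0,1)$, with $\langle h,u_0\rangle=a(h)-a(0)$. For $k\in V$ we have
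$$I_\delta(k)-I_\delta(h)\ge\int_\delta^1\langle k-h,w_s\rangle ds.$$
Since $a(\delta h)\to a(0)$ and $a$ is lower semicontinuous at $0$, it follows that $\liminf_{\delta\to0}\Psi_\delta(k)\ge\langle k-h,u_0\rangle$. Any continuous linear extension $u$ of $u_0+a(0)m|_V$ now has the required properties. ■

An infinite-dimensional domain may have no relative interior, and a different method is needed. We prescribe the operator on a dense, linearly independent sequence.

**Lemma 3.3** *Let $X$ be separable, let $a\in\Gamma(X)$ have infinite-dimensional domain, and let $k_0\in\mathrm{dom}\,a$. There are points $k_n=\tau_nk_0+(1-\tau_n)z_n$, $n\ge1$, with $0<\tau_n<1$ and $z_n\in\mathrm{dom}\,a$, such that:*

(i) *$k_n\notin\mathrm{span}\{k_0,\dots,k_{n-1}\}$;*

(ii) *if $\psi\in\Gamma(X)$ and $\psi(k_n)\le a(k_n)$ for all $n\ge1$, then $\psi\le a$.*

**Proof:** Choose a sequence $(q_n,r_n)$ in the epigraph of $a$ which has every point of the epigraph as a cluster point. Given $k_0,\dots,k_{n-1}$, take $e\in\mathrm{dom}\,a$ outside $\mathrm{span}\{k_0,\dots,k_{n-1},q_n\}$, and put $z_n=(1-\tau_n)q_n+\tau_ne$. Then (i) holds. For small $\tau_n$ we have $\|k_n-q_n\|<1/n$ and $a(k_n)<r_n+1/n$. Now (ii) follows from the lower semicontinuity of $\psi$. ■

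An arbitrary maximal extension could lower the profile, so we need extensions which preserve given inequalities. The next lemma adapts the extension argument of Debrunner and Flor [DF], in the Knaster–Kuratowski–Mazurkiewicz form used by Ky Fan [Fa].

**Lemma 3.4** *Let $X$ be separable and let $(y_i,\varphi_i)$ be a family in $X\times\Gamma(X)$ such that*
$$\varphi_i(y_j)+\varphi_j(y_i)\le0\quad\text{for all }i,j.\tag{3.6}$$
*Suppose that, for some index $i_0$, all the sets $\{\varphi_{i_0}\le\langle\cdot,w\rangle+r\}$, with $w\in X^*$ and $r\in\mathbf R$, are norm compact. Then there is a maximal monotone operator $M$ such that*
$$\langle k-y_i,v\rangle\ge\varphi_i(k)\quad\text{for all }(k,v)\in\mathrm{Gr}(M)\text{ and all }i.\tag{3.7}$$

**Proof:** By Zorn's lemma, take $M$ maximal among the monotone operators satisfying (3.7), the empty one being allowed. Add to the family all pairs $(k,\langle\cdot-k,v\rangle)$ with $(k,v)\in\mathrm{Gr}(M)$. Condition (3.6) still holds.

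Choose a bounded sequence $e_n^*\in X^*$ separating the points of $X$, and put $Qk=\sum2^{-n}\langle k,e_n^*\rangle e_n^*$. Then $\langle k,Qk\rangle>0$ for $k\ne0$. Let $(z,z^*)$ be monotonically related to $M$. Put $Wk=z^*-Q(k-z)$ and, for each member of the enlarged family,
$$C_i=\{k:\varphi_i(k)\le\langle k-y_i,Wk\rangle\}.$$
These sets are closed. The set $C_{i_0}$ is compact, because $\langle k-y_{i_0},Wk\rangle\le\langle k-y_{i_0},Wy_{i_0}\rangle$.

If $k=\sum\lambda_iy_i$ is a finite convex combination, then
$$\sum_i\lambda_i\varphi_i(k)\le\sum_{i,j}\lambda_i\lambda_j\varphi_i(y_j)\le0=\sum_i\lambda_i\langle k-y_i,Wk\rangle.$$
So $k\in C_i$ for some $i$ with $\lambda_i>0$. The Knaster–Kuratowski–Mazurkiewicz lemma, applied to the simplex of coefficients, shows that the sets $C_i$ have the finite intersection property. They therefore have a common point $k$.

The pair $(k,Wk)$ satisfies the inequalities in (3.7) and is monotonically related to $M$, so it lies in $\mathrm{Gr}(M)$. Consequently
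$$0\le\langle k-z,Wk-z^*\rangle=-\langle k-z,Q(k-z)\rangle.$$
Thus $k=z$ and $z^*=Wk\in Mz$. ■

**Proposition 3.5** *Let $X$ be separable, and let $a\in\Gamma(X)$ have infinite-dimensional domain and $a(0)\le0$. Let $h\in\mathrm{dom}\,a\setminus\{0\}$ and $u\in X^*$ satisfy $\langle h,u\rangle=a(h)$. Then there is a maximal monotone operator $M$ such that $p_{M,0}=a$, $u\in Mh$, and* (3.4) *holds with $V=X$.*

**Proof:** Apply Lemma 3.3 with $k_0=h$. The vectors $h,k_1,k_2,\dots$ are linearly independent. The closed convex hull $D$ of the points $\pm h$ and $\pm k_n/(n\|k_n\|)$, $n\ge1$, is compact. Let $\gamma:X\to[0,+\infty]$ be its gauge, put $r_0=\max\{a(h),0\}$, and define
$$\varphi(k)=\langle k-h,u\rangle+(a(k)-r_0)^++(\gamma(k)^2-1)^+.$$
Then $\varphi\in\Gamma(X)$, $\varphi(h)=0$, $\varphi(0)=-a(h)$, and all $\varphi(k_n)$ are finite. The norm is bounded by a multiple of $\gamma$. Hence $\gamma$ is bounded on each set $\{\varphi\le\langle\cdot,w\rangle+r\}$, and these sets are compact.

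Choose inductively $v_n\in X^*$, $n\ge1$, such that
$$\langle k_n,v_n\rangle=a(k_n),\qquad\langle k_n-h,v_n\rangle\ge\varphi(k_n),\qquad\langle k_n-k_j,v_n-v_j\rangle\ge0\quad(1\le j<n).$$
These conditions prescribe the value of $v_n$ at $k_n$ and upper bounds for its values at $h,k_1,\dots,k_{n-1}$. They can be met by linear independence.

The family consisting of $(0,a)$, $(h,\varphi)$ and all $(k_n,\langle\cdot-k_n,v_n\rangle)$ satisfies (3.6). Let $M$ be given by Lemma 3.4. Then $p_{M,0}\ge a$, and $v_n\in Mk_n$ by maximality. Hence $p_{M,0}(k_n)\le a(k_n)$ for all $n\geq1$, and $p_{M,0}=a$. Finally,
$$p_{M,h}(k-h)\ge\varphi(k)\ge\langle k-h,u\rangle,$$
and $\varphi=+\infty$ outside $\mathrm{dom}\,a$. This gives $u\in Mh$ and (3.4). ■

We can now solve the inverse problem. Subdifferentials suffice to produce every profile.

**Theorem 3.6** *Let $X$ be a separable Banach space, $x\in X$ and $a\in\Gamma(X)$. The following are equivalent:*

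(i) *$a=p_{A,x}$ for some maximal monotone operator $A$;*

(ii) *$a=p_{\partial f,x}$ for some $f\in\Gamma(X)$;*

(iii) *$a$ satisfies* (R).

*If $a(0)=0$ and $\partial a(0)\ne\emptyset$, then* (ii) *holds in every Banach space, with $x\in\mathrm{dom}f$.*

**Proof:** Only (iii)$\Rightarrow$(ii) and the last assertion remain to be proved. Take $x=0$. We first observe that if $f\in\Gamma(X)$ satisfies
$$f(k)\ge f(tk)+I_t(k)\qquad(k\in X,\ 0<t<1),\tag{3.8}$$
then $p_{\partial f,0}\ge a$. Indeed, for $v\in\partial f(k)$,
$$(1-t)\langle k,v\rangle\ge f(k)-f(tk)\ge I_t(k)\ge(1-t)\,a(tk)/t,$$
and letting $t\uparrow1$ gives $\langle k,v\rangle\ge a(k)$.

Put $a^-=\max\{-a,0\}$ and $J(k)=\int_0^1a^-(sk)\,ds/s$. We distinguish two cases.

*Case 1: $J$ is finite everywhere.* This covers the situation of the last assertion, and separability will not be used. Finiteness of $J(0)$ gives $a(0)=0$.

We show that $J(k)\to0$ as $k\to0$. Otherwise there are $z_n\to0$ with $J(z_n)\ge\eta>0$. The set $Z=\{a\le0\}$ is closed and convex and contains $0$. Replacing $z_n$ by the last point of the segment $[0,z_n]$ which lies in $Z$ does not change $J(z_n)$, so we may assume $z_n\in Z$. By lower semicontinuity, $\mu_n:=\sup_{0\le s\le1}a^-(sz_n)\to0$. Passing to a subsequence, we may assume $n\mu_n\to0$.

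Let $z=\sum_{n\ge1}2^{-n}z_n$. For $0<s\le1/2$, the point $sz$ is the midpoint of $2^{1-n}sz_n$ and a point of $Z$, so $a(sz)\le\frac12a(2^{1-n}sz_n)$. Thus, for $0<\tau\le1/2$,
$$J(\tau z)\ge\tfrac12J(2^{1-n}\tau z_n)\ge\tfrac12\big(\eta-\mu_n\log(2^{n-1}/\tau)\big).$$
Letting $n\to\infty$ gives $J(\tau z)\ge\eta/2$ for all such $\tau$. This is impossible, since $J(\tau z)=\int_0^\tau a^-(sz)\,ds/s$ tends to $0$ with $\tau$.

Now define
$$f(k)=\int_0^1a(sk)\,\frac{ds}s\in(-\infty,+\infty].$$
This function is convex, $f(0)=0$ and $f\le a$. From $f(k')\ge I_\delta(k')-J(\delta k')$ we get
$$\liminf_{k'\to k}f(k')\ge I_\delta(k)-\sup\{J(z):\|z\|\le\delta(\|k\|+1)\}.$$
The right side tends to $f(k)$ as $\delta\to0$, so $f\in\Gamma(X)$. Equality holds in (3.8), and therefore $p_{\partial f,0}\ge a$.

Let $q\in\mathrm{dom}\,a$. Then $f'(q;-q)=-a(q)$, so (F4) gives $\inf\{\langle q,v\rangle:v\in\partial_\eta f(q)\}\le a(q)$ for every $\eta>0$. By Lemma 2.4,
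$$p_{\partial f,0}(\lambda q)\le\lambda a(q)+\frac{\lambda\eta}{1-\lambda},\qquad 0<\lambda<1.$$
Letting $\eta\to0$ and then $\lambda\uparrow1$, we obtain $p_{\partial f,0}(q)\le a(q)$.

*Case 2: $J(k_0)=+\infty$ for some $k_0$, possibly $k_0=0$.* By Proposition 3.2 (i), we may suppose that $\mathrm{dom}\,a$ is infinite-dimensional. After multiplying $k_0$ by a small positive number, we also have $k_0\in\mathrm{dom}\,a$. Then $I_t(k_0)\to-\infty$ as $t\to0$. Take $k_n$ from Lemma 3.3. For $0<s\le1/2$, convexity gives
$$a(sk_n)\le\tfrac12a(2s\tau_nk_0)+s(1-\tau_n)a(z_n).$$
Hence $I_t(k_n)\to-\infty$ as $t\to0$, for every $n$.

For constants $c_n$ to be chosen, define
$$g(tk_n)=c_n-I_t(k_n)\qquad(n\ge1,\ 0<t\le1),$$
and $g=+\infty$ off these pairwise disjoint segments. Note that
$$g(tk_n)\ge c_n-(1-t)a(k_n).\tag{3.9}$$
We choose $c_n$ and $v_n\in X^*$ inductively so that $\langle k_n,v_n\rangle=a(k_n)$ and all the affine functions $L_n=c_n-a(k_n)+\langle\cdot,v_n\rangle$ lie below $g$.

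At step $n$, first take $c_n$ so large that $L_j\le g$ on the $n$-th segment for all $j<n$. This is possible by (3.9). Then use linear independence to find $v_n$ with $\langle k_n,v_n\rangle=a(k_n)$ and
$$\langle k_j,v_n\rangle\le\inf_{0<t\le1}\frac{g(tk_j)-c_n+a(k_n)}t\qquad(1\le j<n).$$
The infima are finite, because $g(tk_j)$ is continuous in $t$ and tends to $+\infty$ as $t\to0$. Thus $L_n\le g$ on the earlier segments, and on the $n$-th segment by (3.9).

Let $f$ be the greatest lower semicontinuous convex minorant of $g$. Since $L_n\le f$ and $L_n(k_n)=g(k_n)$, we have $f\in\Gamma(X)$ and $v_n\in\partial f(k_n)$. For fixed $t\in(0,1)$, the function $k\mapsto f(tk)+I_t(k)$ is lower semicontinuous and convex. At $k=rk_n$, $0<r\le1$, its value is at most
$$c_n-I_{tr}(k_n)+I_t(rk_n)=g(rk_n).$$
It therefore lies below $f$, which is (3.8). So $p_{\partial f,0}\ge a$. Finally $p_{\partial f,0}(k_n)\le\langle k_n,v_n\rangle=a(k_n)$, and Lemma 3.3 (ii) gives equality. ■

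**Corollary 3.7** *Let $A$ be maximal monotone and $x\in X$. If $X$ is separable, or if $x\in\mathrm{Dom}(A)$, then $A\sim_x\partial f$ for some $f\in\Gamma(X)$. In the second case $x\in\mathrm{dom}f$.*

**Proof:** If $p_{A,x}$ is proper, apply Theorem 3.6. Otherwise take $f=\iota_{\{y\}}$ with $y\ne x$. ■

One point cannot be replaced by two here. If $A$ is the rotation of the plane by a right angle, then $p_{A,x}=\langle\cdot,Ax\rangle$. If $\partial f\sim_xA$, then $Ax\in\partial f(x)$, while $f(x+\cdot)-f(x)\le p_{A,x}$ by Proposition 2.2 (ii). So $f$ is affine, and $\partial f$ differs from $A$ at every other point.

## 4 Optimality of the extended sum

The following theorem is our main result. It says that every pair omitted from a nonempty extended sum is ruled out by operators having the same enlargements at the point in question.

**Theorem 4.1** *Let $X$ be a separable Banach space, and let $A,B$ be maximal monotone operators whose extended sum has nonempty graph. Suppose that $x^*\notin(A\underset{ext}{+}B)(x)$. Then there are maximal monotone operators $A'\sim_xA$ and $B'\sim_xB$ such that $(x,x^*)$ is not monotonically related to $A'\underset{ext}{+}B'$.*

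*If $\mathrm{Dom}(A)$ and $\mathrm{Dom}(B)$ are both infinite-dimensional, one can arrange that $(x,x^*)$ is not even monotonically related to $A'+B'$.*

**Proof:** Translate so that $x=0$. Put $a=p_{A,0}$ and $b=p_{B,0}$, and fix $y\in\mathrm{Dom}(A\underset{ext}{+}B)$.

Suppose first that one profile, say $a$, is identically $-\infty$. Then $y\ne0$. Since $B^\varepsilon y\ne\emptyset$ for $\varepsilon>0$, the operator $B$ is not $\partial\iota_{\{0\}}$. So there is a nonzero $h\in\mathrm{Dom}(B)$. Take $A'=\partial\iota_{\{h\}}$ and $B'=B$. Then $A'\sim_0A$ and $(A'+B')h=X^*$, which proves both assertions.

Now let $a,b$ be proper, and put $c=a+b-\langle\cdot,x^*\rangle$. There is a point $h$ with
$$h\ne0,\qquad c(h)<0.\tag{4.1}$$
Indeed, if $c(0)=0$, this follows from Proposition 2.3. If $c(0)<0$, that proposition shows that the extended sum is empty at $0$, so $y\ne0$. By Lemma 2.4, $y/2\in\mathrm{dom}\,c$. By convexity, a small positive multiple of $y$ satisfies (4.1).

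Suppose that $\mathrm{dom}\,a$ and $\mathrm{dom}\,b$ are both infinite-dimensional. By Proposition 2.2 (ii), this is so under the hypothesis of the last assertion. Choose $u,u'\in X^*$ with $\langle h,u\rangle=a(h)$ and $\langle h,u'\rangle=b(h)$. Proposition 3.5 gives $A'\sim_0A$ and $B'\sim_0B$ with $u+u'\in(A'+B')h$. The conclusion follows from
$$\langle h,u+u'-x^*\rangle=c(h)<0.\tag{4.2}$$

In the remaining case $V=\mathrm{span}\,\mathrm{dom}\,c$ is finite-dimensional. It is the affine hull of $\mathrm{dom}\,c$, since $0\in\mathrm{dom}\,c$. Moving $h$ slightly towards a relative interior point of $\mathrm{dom}\,c$, we keep (4.1) and make $h$ interior to $\mathrm{dom}\,c$ in $V$.

Both $a$ and $b$ satisfy (R). Apply to each of them Proposition 3.2 (ii) or Proposition 3.5, according to the dimension of its domain. We obtain $A'\sim_0A$, $B'\sim_0B$ and $u,u'\in X^*$ satisfying (4.2) and the two corresponding versions of (3.4). The profiles of $A'$ and $B'$ at $h$ are proper, and
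$$p_{A',h}(k-h)+p_{B',h}(k-h)\ge\langle k-h,u+u'\rangle\quad\text{for all }k\in X.$$
For $k\in V$ this is the first part of (3.4). For $k\notin V$, the point $k/2$ lies outside $\mathrm{dom}\,a$ or outside $\mathrm{dom}\,b$, so the left side is $+\infty$. By Proposition 2.3, $u+u'\in(A'\underset{ext}{+}B')(h)$, and (4.2) gives the conclusion. ■

The assumption that the extended sum is nonempty cannot be dropped. On $\mathbf R$, let $At=-1/t$ for $t>0$, $B=\partial\iota_{\{0\}}$ and $x=0$. If $B'\sim_0B$, then $B'=B$. If $A'\sim_0A$, then $(A')^\varepsilon0=\emptyset$ for $\varepsilon<1$. Hence $A'\underset{ext}{+}B'$ is always empty, and every pair is monotonically related to it.

A *one-point rule* on $X$ is any map $S$ assigning an operator $S(A,B):X\to X^*$ to each pair of maximal monotone operators, in such a way that
$$S(A,B)(x)=S(A',B')(x)\quad\text{whenever }A\sim_xA'\text{ and }B\sim_xB'.$$
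The usual sum and the extended sum are examples.

**Corollary 4.2** *Let $X$ be separable, let $\mathcal P$ be the set of pairs of maximal monotone operators with nonempty extended sum, and let $S$ be a one-point rule such that $S(A,B)$ is monotone for all $(A,B)\in\mathcal P$.*

(i) *If $S(A,B)\supset A\underset{ext}{+}B$ throughout $\mathcal P$, then $S(A,B)=A\underset{ext}{+}B$ throughout $\mathcal P$.*

(ii) *If $S(A,B)\supset A+B$ throughout $\mathcal P$, then $S(A,B)\subset A\underset{ext}{+}B$ for every $(A,B)\in\mathcal P$ with $\mathrm{Dom}(A)$ and $\mathrm{Dom}(B)$ infinite-dimensional.*

**Proof:** Suppose that $x^*\in S(A,B)(x)$ lies outside the extended sum, and take $(A',B')$ from Theorem 4.1. This pair belongs to $\mathcal P$, and $x^*\in S(A',B')(x)$. In either case $S(A',B')$ fails to be monotone. ■

Next let $X$ be reflexive, with locally uniformly rotund norms on $X$ and $X^*$. The variational sum $A\underset{v}{+}B$ is the graphical lower limit of the sums $A_\lambda+B_\mu$ of Yosida approximations, as $\lambda,\mu\ge0$ tend to $0$ with $\lambda+\mu>0$. It is monotone and contains the extended sum ([Ga]; see also [GL]). Theorem 4.1 turns this inclusion into an identity.

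**Corollary 4.3** *Let $X$ be separable and reflexive, normed as above, and let $(A,B)\in\mathcal P$. Then, for every $x\in X$,*
$$(A\underset{ext}{+}B)(x)=\bigcap\big\{(A'\underset{v}{+}B')(x):\ A',B'\text{ maximal monotone},\ A'\sim_xA,\ B'\sim_xB\big\}.$$

**Proof:** The left side does not change when $A,B$ are replaced by $A',B'$, so it is contained in the right side. If $x^*$ is not in the left side, take $A',B'$ from Theorem 4.1. No monotone extension of $A'\underset{ext}{+}B'$ contains $(x,x^*)$. ■

At common points of the domains, the subdifferential sum formula of [RT1] alone determines the rule. Neither monotonicity nor separability is needed for this.

**Corollary 4.4** *Let $S$ be a one-point rule on a Banach space $X$ such that $S(\partial f,\partial g)=\partial(f+g)$ whenever $f,g\in\Gamma(X)$ have intersecting domains. Then $S(A,B)(x)=(A\underset{ext}{+}B)(x)$ for all maximal monotone $A,B$ and all $x\in\mathrm{Dom}(A)\cap\mathrm{Dom}(B)$.*

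**Proof:** By Corollary 3.7, there are $f,g\in\Gamma(X)$, finite at $x$, with $\partial f\sim_xA$ and $\partial g\sim_xB$. By the hypothesis and Theorem 2.1, both sides equal $\partial(f+g)(x)$. ■

**Remark 4.5** We do not know whether Theorem 4.1 holds without separability. There is, however, a simple argument in every Banach space for rules which preserve order, in the sense that $S(A,B)(x)\subset S(A',B')(x)$ whenever $A^\varepsilon x\subset(A')^\varepsilon x$ and $B^\varepsilon x\subset(B')^\varepsilon x$ for all $\varepsilon\geq0$. If such a rule gives monotone extensions of the usual sum on $\mathcal P$, then it is contained in the extended sum on $\mathcal P$.

Indeed, the proof of Theorem 4.1 up to (4.1) does not use separability. Given $h$ as in (4.1), put $f(th)=ta(h)$ and $g(th)=tb(h)$ for $0\le t\le1$, with $f=g=+\infty$ elsewhere. Then $p_{\partial f,0}\ge f\ge a$ and $p_{\partial g,0}\ge g\ge b$. Moreover, $(\partial f+\partial g)(h)$ contains an element $u+u'$ satisfying (4.2). Hence $x^*\notin S(\partial f,\partial g)(0)$, and this set contains $S(A,B)(0)$.

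Our last result shows that one-point rules cannot achieve maximality, even in the plane and even if they are not required to contain the extended sum.

**Theorem 4.6** *Let $X$ be a Banach space of dimension at least two. There are maximal monotone operators $A,B$ with intersecting domains such that $A+B$ is not maximal monotone and the following holds. If $S$ is a one-point rule which gives a monotone extension of the usual sum for every pair with intersecting domains, then $S(A,B)=A+B$.*

**Proof:** Extend the planar mapping $N$ of (3.3) by $N(0,0)=\{0\}\times(-\infty,0]$. It remains monotone, since $\langle(\xi,t),N(\xi,t)\rangle=0$ for $t>0$.

The sum of $N$ and the identity is onto. To reach $(z_1,z_2)$ with $z_1\ne0$, take $\xi=z_1/2$ and solve $t-\xi^2/t=z_2$ with $t>0$. To reach $(0,z_2)$, use the point $(0,z_2)$ if $z_2>0$, and the origin otherwise. Hence $N$ is maximal monotone.

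Choose linearly independent $m,\ell\in X^*$ and define the surjection $Pk=(\langle k,m\rangle,\langle k,\ell\rangle)$ of $X$ onto $\mathbf R^2$. For $\sigma\in\mathbf R$ put
$$M_\sigma k=P^*N(Pk-(\sigma,0))-\sigma m.$$
If $(z,z^*)$ is monotonically related to $M_0$, then $z^*$ vanishes on $\ker P$. So $z^*=P^*w$ for some $w$, and $(Pz,w)$ is monotonically related to $N$. Thus $M_0$, and with it each of its translates $M_\sigma$, is maximal monotone.

Let $H=\ker\ell$ and $B=\partial\iota_H$, so that $Bk=\mathbf R\ell$ for $k\in H$. Then
$$\mathrm{Gr}(M_\sigma+B)=\{k\in H:\langle k,m\rangle=\sigma\}\times(-\sigma m+\mathbf R\ell).\tag{4.3}$$
Take $A=M_0$. The operator $A+B$ is properly contained in $B$, so it is not maximal.

Let $x\in H$ and $r=\langle x,m\rangle$. For $(k,v)\in\mathrm{Gr}(M_\sigma)$ and $\xi=\langle k,m\rangle$, we have
$$\langle k-x,v\rangle=(\xi-r)(\xi-2\sigma)-(\xi-\sigma)^2=-r\langle k-x,m\rangle-(r-\sigma)^2.$$
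The domain of $M_\sigma$ lies between the half-space $H^+=\{\langle\cdot,\ell\rangle\ge0\}$ and its interior. By Proposition 2.2 (ii),
$$p_{M_\sigma,x}=-r\langle\cdot,m\rangle-(r-\sigma)^2+\iota_{H^+}.\tag{4.4}$$
In particular, $A\sim_xM_{2r}$.

Now let $x^*\in S(A,B)(x)$. The pair $(x,x^*)$ is monotonically related to $\{0\}\times\mathbf R\ell$, so $x\in H$ and $\langle x,x^*\rangle\ge0$. Put $r=\langle x,m\rangle$. By (4.4), $x^*$ also belongs to $S(M_{2r},B)(x)$. By (4.3), the graph of $S(M_{2r},B)$ contains $(2x,-2rm)$, and monotonicity gives $\langle x,x^*\rangle\le-2r^2$. Therefore $r=0$.

For $r=0$, formula (4.4) shows that $A\sim_x\partial\iota_{H^+}$. Since $\partial\iota_{H^+}+B=B$ is maximal monotone, we have $S(\partial\iota_{H^+},B)=B$. Consequently $x^*\in Bx=(A+B)x$. ■
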